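\documentclass[12pt]{amsart}
\usepackage[a4paper, margin = 2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hn}[1]{\lVert#1\rVert_{\mathbb H}}
\newcommand{\hp}[1]{(#1)_{\mathbb H}}
\newcommand{\rn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sprod}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\BL}{BL}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

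\begin{document}

\title[Second-order large deviations]{Second-order large deviations for systems driven by Gaussian noise: sharp bounds and non-crossing asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a diffusion on $[0,1]$ with Lipschitz, possibly degenerate coefficients and noise of size $\eps$. We prove that, for bounded values of the action, the Freidlin--Wentzell bounds hold for all Borel sets simultaneously up to a factor $\exp(C\eps^2/\delta^2)$, at the price of enlarging the set by $\delta\in[C\eps^2,\eps]$. Hence Varadhan's formula for bounded Lipschitz functionals has error $O(\eps^{4/3})$. For equations with $C_b^\infty$ coefficients driven by fractional Brownian motion with $H>1/4$, the error is $O(\eps^{(1+2H)/(1+H)})$. All three orders are optimal.

For both types of equations we obtain two-term logarithmic asymptotics of boundary non-crossing probabilities. Here the coefficients are at least $C^1$, the boundary is $C^2$, the path starts off the boundary, the minimal action is finite, and the noise is transversal to the boundary where optimal paths touch it. Optimal paths need not be unique or isolated. For continuous Gaussian processes on a compact metric space, and continuous trends with a Cameron--Martin majorant, we identify the possibly infinite second coefficient whenever the process without trend stays strictly below the lower semicontinuous boundary with positive probability. For the additive Wiener field it is an optimal transport cost.
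\end{abstract}

\maketitle

\section{Introduction}

This article deals with the probability that a randomly perturbed system does not cross a boundary,
\begin{equation}\label{eq:Peps}
P_\eps:=\pr\bigl(\forall t\in[0,1]\ \ g(t,Y^\eps_t)\le \eps u(t,Y^\eps_t)\bigr),
\end{equation}
and with the underlying question of how precise the large deviation principle is. Here
\begin{equation}\label{eq:sde}
dY^\eps_t=b(Y^\eps_t)\,dt+\eps\sigma(Y^\eps_t)\,dX_t,\qquad Y_0^\eps=x_0\in\R^d,
\end{equation}
and $X$ is an $m$-dimensional Wiener process or fractional Brownian motion. The function $u$ displaces the boundary $\set{g=0}$ by an amount comparable with the noise.

The linear case is the subject of the paper \cite{HMS} by Hashorva, Mishura and Shevchenko; for particular processes see also \cite{BHH,HM}. Let $X$ be a continuous centered Gaussian process on a compact metric space $\T$, with covariance operator $\cR$ and Cameron--Martin space $\HH$, and put $P_{f,u}=\pr(\forall t\in\T\ X_t+f(t)\le u(t))$. It is proved in \cite{HMS} that for $f\in\HH$
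\begin{equation}\label{eq:HMS}
\log P_{yf,u}=-\frac{y^2}{2}\hn{\tilde f}^2+y\int u\,d\tilde\gamma+o(y),\qquad y\to+\infty,
\end{equation}
where $\tilde f=\cR\tilde\gamma$ is the majorant of $f$ with the least norm in $\HH$. Three assumptions are made there: (P), which makes $\tilde\gamma$ a finite measure; (D), the injectivity of $\cR$; and (U), an approximation property of $u$. In the related problem of high minima, the remainder is studied in \cite{WCS,DHN}.

With $\eps=1/y$ the event becomes $\set{\eps X+f\le\eps u}$, and the first term of \eqref{eq:HMS} is the large deviation rate. In \cite[Section 2.4]{HMS} it is observed that the second term resembles the derivative of the rate with respect to the boundary, and doubt is expressed that this reasoning can be justified. The proof of \eqref{eq:HMS} uses instead a single shift of the measure, which works because the event is convex. The event in \eqref{eq:Peps} is in general not convex in the noise. One is thus led to ask whether the large deviation principle itself is valid to second order, for arbitrary events and for nonlinear systems.

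We show that it is. Let $\Phi(h)$ solve \eqref{eq:sde} with $h\in\HH$ in place of $\eps X$, let $I(A)=\inf\{\frac12\hn{h}^2:\Phi(h)\in A\}$, and let $A^\delta$ be the closed $\delta$-neighborhood of $A$ in the uniform norm. For a diffusion with Lipschitz coefficients and any $r>0$, Theorem~\ref{thm:diff} gives a constant $C$ such that, for $C\eps^2\le\delta\le\eps$ and \emph{every} Borel set $A$,
\begin{align}
\pr(Y^\eps\in A)&\le\exp\Bigl\{-\frac{I(A^\delta)\wedge r}{\eps^2}+C\frac{\eps^2}{\delta^2}\Bigr\},\label{eq:FWup}\\
\pr(Y^\eps\in A^\delta)&\ge\exp\Bigl\{-\frac{I(A)}{\eps^2}-C\frac{\eps^2}{\delta^2}\Bigr\}\qquad\text{if }I(A)<r.\label{eq:FWlow}
\end{align}
The order $\eps^2/\delta^2$ is optimal in both inequalities. The classical theorem \cite{FW,Az80} allows a factor $e^{o(\eps^{-2})}$ for fixed $\delta$, whereas here the factor stays bounded when $\delta$ is any fixed fraction of $\eps$.

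Next, let $\BL(L)$ be the class of functionals of the path which are bounded by $L$ in absolute value and $L$-Lipschitz in the uniform norm. The error in Varadhan's formula is
\begin{equation}\label{eq:Delta}
\Delta_\eps(F)=\eps^2\log \E\, e^{-F(Y^\eps)/\eps^2}+m_F,\qquad m_F=\inf_{h\in\HH}\Bigl\{F(\Phi(h))+\frac12\hn{h}^2\Bigr\}.
\end{equation}
We prove that, uniformly over $\BL(L)$, it is $O(\eps^{4/3})$ for diffusions with Lipschitz coefficients. For $C_b^\infty$ coefficients and fractional noise with Hurst index $H>1/4$, it is $O(\eps^{(1+2H)/(1+H)})$ (Theorem~\ref{thm:fbm}). Neither exponent can be improved.

Our bounds yield the nonlinear counterpart of \eqref{eq:HMS}:
\begin{equation}\label{eq:twoterm}
\log P_\eps=-\frac{V}{\eps^2}+\frac1\eps\max_{h\in\cM}\int_0^1u\bigl(t,\Phi(h)_t\bigr)\,\gamma_h(dt)+o\Bigl(\frac1\eps\Bigr).
\end{equation}
Here $V$ is the least action of a path that stays in $\set{g\le0}$, $\cM$ is the set of optimal controls, and $\gamma_h$ is the Lagrange multiplier of the state constraint. We assume that $V<\infty$, that the coefficients are also $C^1$, that $g$ is $C^2$ with $g(0,x_0)<0$, that $u$ is continuous, and that $\sigma^\top\nabla g\ne0$ where optimal paths touch the boundary. Nothing is assumed about the size of $\cM$ or about second variations.

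In the linear case we replace (P), (D) and (U) by the single condition $\pr(X<u\text{ on }\T)>0$. The second coefficient, which may be $+\infty$, is then the value of a linear program (Theorem~\ref{thm:gauss}). An example shows that the strict inequality cannot be relaxed, and it disproves a conjecture about (U) made in \cite{HMS}.

Let us compare this with earlier work. Laplace's method on Wiener space \cite{Az85,BA,In} gives full expansions, but for smooth functionals or sets with smooth boundary, and under non-degeneracy conditions on the minimizers. Non-crossing events do not have smooth boundaries in path space. For Lipschitz functionals of diffusions, the variational formula of \cite{BD} readily gives $\Delta_\eps(F)=O(\eps)$, and Gaussian width bounds such as those of \cite{El} lead to errors of the same order. This is exactly too weak to see the second term of \eqref{eq:twoterm}. For terminal costs and quadratic Hamiltonians the better rate $\eps^2|\log\eps|$ is known \cite{CD}. Corrections of order $\eps^{-2/3}$ to the logarithm of a probability are familiar from Brownian motion near a curved obstacle \cite{IK,FS}. To our knowledge, \eqref{eq:FWup}, \eqref{eq:FWlow}, the optimal rates in \eqref{eq:Delta} and the expansion \eqref{eq:twoterm} are new for nonlinear systems.

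Our approach has three ingredients. The first is known: it is the Gaussian form of the functional Blaschke--Santal\'o inequality, see Lehec \cite{Le} and Fathi \cite{Fa}. For balls of a Banach space, estimates of this type go back to Talagrand \cite{Ta}. This inequality takes the place of convexity. The second says that, outside an exponentially unlikely event, the It\^o map is \emph{Lipschitz} in the uniform norm at all points of a Cameron--Martin ball at once, up to an error $O(\eps^2)$. It sharpens Azencott's quasi-continuity lemma \cite{Az80}, and its proof borrows the stopping times of pathwise stochastic integration \cite{Ka}. The third is needed for $H<1/2$, when Cameron--Martin paths may have infinite variation. We replace a control by the solution of a minimization problem of the type considered in \cite{HMS}, and show that the energy saved pays for the resulting error.

Section~\ref{sec:main} contains the general bounds, the general two-term expansion and the linear case. Section~\ref{sec:appl} applies them to diffusions, to equations with fractional noise and to the additive Wiener field. Auxiliary statements are collected in Appendix~\ref{sec:aux}.

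\section{Main results}\label{sec:main}

In this section $X$ is a centered Gaussian element of a separable Banach space $E$, with Cameron--Martin space $\HH$; see \cite{Li} for background. Recall that the support of the law of $X$ is the closure of $\HH$. We are also given a separable Banach space $\BB$ and a map $\Phi\colon\HH\to\BB$. The norms of $E$, $\BB$ and spaces of continuous functions are all written $\norm{\cdot}$. For $A\subset\BB$ we set
$$
I(A)=\inf\Bigl\{\frac12\hn{h}^2:\Phi(h)\in A\Bigr\},\qquad A^\delta=\set{z\in\BB:\dist(z,A)\le\delta},
$$
with $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. For a compact metric space $\T$, we denote by $M^+(\T)$ the finite non-negative measures on $\T$, and write $\sprod{w,\gamma}=\int w\,d\gamma$. The letter $C$ stands for constants that may change from line to line.

For $x\in E$ and $K\subset E$ let
$$
d(x,K)=\inf\set{\hn{h}: h\in\HH,\ x-h\in K}.
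$$
The following two facts are known (see \cite{LS} for the first and \cite{Le,Fa} for the second in finite dimension). They are derived in the Appendix. The set $K$ need not be convex.

\begin{lemma}\label{lem:santalo}
Let $K=-K$ be a Borel subset of $E$ with $\pr(X\in K)>0$.

\noindent 1. For every $h\in\HH$ we have $\pr(X-h\in K)\ge\pr(X\in K)\exp\{-\frac12\hn{h}^2\}$.

\noindent 2. If $K$ is compact, then $\E\exp\{\frac12d(X,K)^2\}\le1/\pr(X\in K)$.
\end{lemma}

\subsection{Bounds for arbitrary events}

\begin{theorem}\label{thm:bounds}
Let $Y$ be a random element of $\BB$, let $\eps,\delta,r>0$, and let $K=-K$ be a Borel subset of $E$ with $p_K=\pr(X\in K)>0$. Suppose that on some event $\Omega'$
\begin{equation}\label{eq:close}
\norm{Y-\Phi(h)}\le\delta\quad\text{for all }h\in\HH\text{ with }\hn{h}^2\le2r\text{ and }X-h/\eps\in K.
\end{equation}
Then for every Borel set $A\subset\BB$
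\begin{align*}
\pr(Y\in A)&\le p_K^{-1}\exp\{-(I(A^\delta)\wedge r)/\eps^2\}+\pr(\Omega\setminus\Omega'),\\
\pr(Y\in A^\delta)&\ge p_K\exp\{-I(A)/\eps^2\}-\pr(\Omega\setminus\Omega')\qquad\text{if }I(A)<r.
\end{align*}
\end{theorem}

\begin{proof}
Let $K'\subset K$ be compact and symmetric, with $p_{K'}>0$. On $\Omega'\cap\set{Y\in A}$, every $h$ with $X-h/\eps\in K'$ satisfies either $\hn{h}^2>2r$ or $\Phi(h)\in A^\delta$. On this event, therefore,
$$
\tfrac12d(X,K')^2\ge(I(A^\delta)\wedge r)/\eps^2 .
$$
Markov's inequality and part 2 of Lemma~\ref{lem:santalo} give the upper bound with $p_{K'}$ in place of $p_K$. By inner regularity, $p_{K'}$ can be made arbitrarily close to $p_K$.

If $\Phi(h)\in A$ and $\hn{h}^2\le 2r$, then $\Omega'\cap\set{X-h/\eps\in K}\subset\{Y\in A^\delta\}$. The lower bound follows from part 1 of Lemma~\ref{lem:santalo} by optimizing over $h$.
\end{proof}

We say that a family $(Y^\eps)$ of random elements of $\BB$ obeys the \emph{second-order large deviation principle} if the following holds.
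\begin{itemize}
\item[(L)] For all $r,\eta>0$ there are $C,\eps_0>0$ such that for all $\eps\le\eps_0$ and all Borel $A\subset\BB$
\begin{align*}
\pr(Y^\eps\in A)&\le C\exp\{-(I(A^{\eta\eps})\wedge r)/\eps^2\},\\
\pr(Y^\eps\in A^{\eta\eps})&\ge C^{-1}\exp\{-I(A)/\eps^2\}\qquad\text{if }I(A)<r.
\end{align*}
\end{itemize}
For example, $Y^\eps=\eps X$ always satisfies (L) with $\Phi(h)=h$: take $K=\set{\norm{x}\le\eta}$ in Theorem~\ref{thm:bounds}.

\subsection{Asymptotics}\label{sec:asymp}

Let $\T$ be a compact metric space. Let $G,U\colon\BB\to C(\T)$, where $G$ is locally Lipschitz and $U$ is continuous. We study the event $\set{Y^\eps\in A_\eps}$, where
$$
A_\eps=\set{z\in\BB:\ G(z)\le\eps U(z)\text{ on }\T}.
$$
Put $S=G\circ\Phi$ and consider the problem
\begin{equation}\label{eq:minprob}
\text{minimize }\tfrac12\hn{h}^2\text{ over all }h\in\HH\text{ with }S(h)\le0\text{ on }\T.
\end{equation}
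Denote its value by $V$ and its set of solutions by $\cM$. For $h\in\cM$ let $\T_h=\set{t\in\T:S(h)(t)=0}$ be the contact set. We use two assumptions.
\begin{itemize}
\item[(S)] $V<\infty$, the map $\Phi$ takes weakly convergent sequences to norm convergent ones (with limit the image of the weak limit), and $S$ is continuously Fr\'echet differentiable.
\item[(N)] For every $h\in\cM$, the only finite signed measure $\nu$ on $\T_h$ with $\sprod{S'(h)v,\nu}=0$ for all $v\in\HH$ is $\nu=0$.
\end{itemize}
Under (S) the set $\cM$ is non-empty, by weak compactness. Condition (N) is the nonlinear analogue of the injectivity of the covariance operator. By the Hahn--Banach theorem it means that the restrictions of the functions $S'(h)v$, $v\in\HH$, are dense in $C(\T_h)$.

The next lemma is a standard argument of sensitivity analysis, cf.\ \cite{BS}. The terms $o(1)$ in it are uniform on $\T$.

\begin{lemma}\label{lem:sens}
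Assume {\rm(S)} and {\rm(N)}, and let $h\in\cM$.

\noindent 1. Let $w_1,w_2\in C(\T)$ and $v\in\HH$ satisfy $w_1+S'(h)v<w_2$ on $\T_h$. Then there is $\eta>0$ with the following property. If $\eps_n\to0+$, $h_n\to h$ in $\HH$ and $S(h_n)\le\eps_n(w_1+o(1))$, then $S(h_n+\eps_nv)\le\eps_n(w_2-\eta)$ for all large $n$.

\noindent 2. There is a unique $\gamma_h\in M^+(\T_h)$ such that
\begin{equation}\label{eq:mult}
\hp{h,v}=-\sprod{S'(h)v,\gamma_h},\qquad v\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
1. Since $S(h)<0$ off $\T_h$, compactness gives $\lambda,\eta>0$ such that $w_1+S'(h)v+\lambda S(h)\le w_2-2\eta$ on all of $\T$. By the continuity of $S$ and $S'$,
$$
S(h_n+\eps_nv)=(1-\lambda\eps_n)S(h_n)+\eps_n\bigl(\lambda S(h)+S'(h)v+o(1)\bigr)\le\eps_n\bigl(w_2-2\eta+o(1)\bigr).
$$

2. If $S'(h)v<0$ on $\T_h$, then by part 1 the point $h+\eps v$ is admissible in \eqref{eq:minprob} for small $\eps$, so $\hp{h,v}\ge0$. If $\T_h=\varnothing$, this gives $h=0$, and $\gamma_h=0$. Otherwise choose $k$ with $S'(h)k\le-1$ on $\T_h$. Applying the observation to $\pm v+ak$ with $a>\max_{\T_h}|S'(h)v|$, we get
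$$
|\hp{h,v}|\le\hp{h,k}\max_{\T_h}|S'(h)v|.
$$
Thus $S'(h)v\mapsto-\hp{h,v}$ is a well defined bounded linear functional on a dense subspace of $C(\T_h)$, and it is non-negative on strictly positive functions. Its unique continuous extension is given by a non-negative measure.
\end{proof}

For $h\in\cM$ put $\Theta(h)=\sprod{U(\Phi(h)),\gamma_h}$.

\begin{theorem}\label{thm:asymp}
Assume {\rm(L)}, {\rm(S)} and {\rm(N)}. For a Borel set $B\subset\BB$ let
$$
\Lambda_\eps(B)=\eps\log\pr(Y^\eps\in A_\eps\cap B)+V/\eps,\qquad \Theta_B=\sup\set{\Theta(h):h\in\cM,\ \Phi(h)\in B}.
$$
Then $\liminf_{\eps\to0}\Lambda_\eps(B)\ge\Theta_B$ for open $B$, and $\limsup_{\eps\to0}\Lambda_\eps(B)\le\Theta_B$ for closed $B$. Moreover, $\Theta$ attains its maximum on $\cM$, and
\begin{equation}\label{eq:asymp}
\log\pr(Y^\eps\in A_\eps)=-\frac V{\eps^2}+\frac1\eps\max_{h\in\cM}\Theta(h)+o\Bigl(\frac1\eps\Bigr),\qquad\eps\to0.
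\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $B$ be open, $h\in\cM$, $z=\Phi(h)\in B$ and $\kappa>0$. By (N) there is $v\in\HH$ with $U(z)-\kappa<S'(h)v<U(z)$ on $\T_h$. Lemma~\ref{lem:sens} gives $\eta>0$ such that $S(h+\eps v)\le\eps(U(z)-\eta)$ for small $\eps$. Let $\ell>0$ be a Lipschitz constant of $G$ near $z$. For small $\eps$, every $z'$ within distance $\eta\eps/(2\ell)$ of $\Phi(h+\eps v)$ lies in $B$ and satisfies
$$
G(z')\le\eps\bigl(U(z)-\eta/2\bigr)\le\eps U(z').
$$
Hence (L), applied to the one-point set $\set{\Phi(h+\eps v)}$, gives
$$
\log\pr(Y^\eps\in A_\eps\cap B)\ge-\frac{\hn{h+\eps v}^2}{2\eps^2}-O(1)=-\frac V{\eps^2}-\frac{\hp{h,v}}{\eps}-O(1).
$$
By \eqref{eq:mult}, $-\hp{h,v}\ge\Theta(h)-\kappa\gamma_h(\T_h)$, and $\kappa$ is arbitrary.

\emph{Upper bound.} Let $B$ be closed, and choose $\eps_n\to0$ such that $\Lambda_{\eps_n}(B)$ tends to $\beta:=\limsup_{\eps\to0}\Lambda_\eps(B)$. We may assume that $\beta>-\infty$. We shall find $h\in\cM$ with
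\begin{equation}\label{eq:attain}
\Phi(h)\in B,\qquad\beta\le\Theta(h).
\end{equation}
Apply (L) with $r=V+1$ and with $\eta=\eta_n\to0$ so slowly that (L) is applicable at $\eps_n$ for large $n$, with constants satisfying $\eps_n\log C_n\to0$. Writing $I_n=I\bigl((A_{\eps_n}\cap B)^{\eta_n\eps_n}\bigr)$, we obtain
$$
\liminf_{n\to\infty}\,(V-I_n\wedge r)/\eps_n\ge\beta.
$$
In particular, $\limsup I_n\le V$. So there are $h_n\in\HH$ and $z_n\in A_{\eps_n}\cap B$ with
\begin{equation}\label{eq:hn}
\norm{z_n-\Phi(h_n)}=o(\eps_n),\qquad\liminf_{n\to\infty}\frac{V-\frac12\hn{h_n}^2}{\eps_n}\ge\beta.
\end{equation}
Along a subsequence, $h_n$ converges weakly to some $h$. Then $z_n\to z:=\Phi(h)$, so $z\in B$, and
$$
S(h_n)\le G(z_n)+o(\eps_n)\le\eps_n\bigl(U(z)+o(1)\bigr).
$$
It follows that $S(h)\le0$, and hence $2V\le\hn{h}^2\le\liminf\hn{h_n}^2\le\limsup\hn{h_n}^2\le2V$. Thus $h\in\cM$, and $h_n\to h$ in norm.

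Given $\kappa>0$, choose $v$ with $-\kappa<U(z)+S'(h)v<0$ on $\T_h$. By Lemma~\ref{lem:sens}, the point $h_n+\eps_nv$ is admissible in \eqref{eq:minprob} for large $n$. Therefore
$$
V\le\tfrac12\hn{h_n}^2+\eps_n\hp{h,v}+o(\eps_n).
$$
Together with \eqref{eq:hn} and \eqref{eq:mult}, this gives $\beta\le\hp{h,v}\le\Theta(h)+\kappa\gamma_h(\T_h)$. Letting $\kappa\to0$ proves \eqref{eq:attain}.

For $B=\BB$, the lower bound and \eqref{eq:attain} show that $\sup_\cM\Theta$ is attained and equals $\lim\Lambda_\eps(\BB)$. This is \eqref{eq:asymp}.
\end{proof}

\begin{remark}
The theorem also describes the law of $Y^\eps$ conditioned on non-crossing. This law satisfies large deviation bounds with the slower speed $1/\eps$, in which an optimal control $h$ has cost $\max_\cM\Theta-\Theta(h)$. So the displacement of the boundary decides between paths which the action cannot distinguish.
\end{remark}

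\subsection{Gaussian processes with arbitrary covariance}

Now let $X$ be a continuous centered Gaussian process on a compact metric space $\T$, let $E=C(\T)$, and let $\cR\gamma(t)=\int\E[X_tX_s]\,\gamma(ds)$. Then $\hp{h,\cR\gamma}=\sprod{h,\gamma}$ for $h\in\HH$. Condition (N) may fail here, for instance when contact occurs at a point where the variance vanishes. Convexity allows us to do without it.

Let $f\in C(\T)$ have a majorant in $\HH$, let $\tilde f$ be its majorant of least norm, and set
$$
\Gamma=\bigl\{\gamma\in M^+(\T):\ \cR\gamma=\tilde f,\ \sprod{\tilde f-f,\gamma}=0\bigr\}.
$$

\begin{theorem}\label{thm:gauss}
Let $u\colon\T\to\R$ be lower semicontinuous with $\pr(\forall t\in\T\ X_t<u(t))>0$. Then
\begin{equation}\label{eq:gauss}
\lim_{y\to+\infty}\frac1y\Bigl(\log P_{yf,u}+\frac{y^2}2\hn{\tilde f}^2\Bigr)=\inf_{\gamma\in\Gamma}\sprod{u,\gamma}\in(-\infty,+\infty].
\end{equation}
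The infimum is attained if it is finite.
\end{theorem}

\begin{proof}
The upper bound is as in \cite{HMS}. For $\gamma\in\Gamma$, non-crossing implies $\sprod{X,\gamma}\le\sprod{u,\gamma}-y\hn{\tilde f}^2$. As $\sprod{X,\gamma}$ has variance $\hn{\tilde f}^2$, Markov's inequality for $e^{-y\sprod{X,\gamma}}$ gives $\log P_{yf,u}\le-\frac{y^2}2\hn{\tilde f}^2+y\sprod{u,\gamma}$.

We turn to the lower bound. The set $\set{x\in C(\T):x<u}$ is open and has positive probability, so it meets $\HH$. Thus $h_0+2\eta_0\le u$ for some $h_0\in\HH$ and $\eta_0>0$. Put $\eps=1/y$, and let $\eta=\eta(\eps)\in(0,\eta_0]$ tend to zero so slowly that $\log\pr(\norm{X}\le\eta)=o(y)$. Since $f-\eps(u-\eta)\le\tilde f-\eps h_0-\eps\eta_0$, Lemma~\ref{lem:dual} provides $\gamma_\eps\in M^+(\T)$ such that
$$
h_\eps:=\cR\gamma_\eps\ge f-\eps(u-\eta),\quad\text{with equality $\gamma_\eps$-a.e.}
$$
The event $\set{\norm{X+yh_\eps}\le\eta}$ implies non-crossing. By Lemma~\ref{lem:santalo}, $\log P_{yf,u}\ge-\frac{y^2}2\hn{h_\eps}^2-o(y)$. So the lower limit of the expression in \eqref{eq:gauss} is at least $\beta:=\liminf_{\eps\to0} D_\eps/\eps$, where
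$$
D_\eps:=\tfrac12\hn{\tilde f}^2-\tfrac12\hn{h_\eps}^2=\tfrac12a_\eps^2+\sprod{\tilde f-f,\gamma_\eps}+\eps\sprod{u-\eta,\gamma_\eps},\qquad a_\eps=\hn{\tilde f-h_\eps}.
$$
If $\beta=+\infty$, the upper bound shows that both sides of \eqref{eq:gauss} are infinite. Otherwise, pass to a sequence along which $D_\eps/\eps\to\beta$. From $\sprod{u-\eta,\gamma_\eps}\ge\hp{h_0,h_\eps}+\eta_0\gamma_\eps(\T)$ we get
$$
\tfrac12a_\eps^2+\sprod{\tilde f-f,\gamma_\eps}+\eps\eta_0\gamma_\eps(\T)\le C\eps(1+a_\eps).
$$
Hence $a_\eps\to0$, $\sprod{\tilde f-f,\gamma_\eps}\to0$, and the masses $\gamma_\eps(\T)$ are bounded. Any weak limit point $\gamma$ of $(\gamma_\eps)$ belongs to $\Gamma$, and $\sprod{u,\gamma}\le\beta$ by lower semicontinuity.
\end{proof}

\begin{remark}
The value $+\infty$ does occur. For the Wiener process on $[0,1]$ and $f(t)=t^{3/4}$ we have $\tilde f=f$. Every function $\cR\gamma$ is Lipschitz, so $\Gamma=\varnothing$.
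\end{remark}

\begin{remark}
The assumption on $u$ cannot be weakened to $P_{0,u}>0$, even under (D). Let $\T=[0,1]$ and
$$
X_t=t(\xi+B^0_t),\qquad f(t)=t,\qquad u(t)=t+t^2,
$$
where $\xi$ is standard normal and $B^0$ is an independent Brownian bridge. Then $P_{0,u}>0$. If $\sprod{X,\nu}=0$ a.s.\ for a signed measure $\nu$ on $(0,1]$, then $\nu$ vanishes on $(0,1)$ because of the bridge, and then at $1$ because of $\xi$. So (D) holds. Further, $f=\tilde f=\cR\delta_1$ has norm $1$, and the right-hand side of \eqref{eq:gauss} is $u(1)=2$. But dividing $X_t+yt\le u(t)$ by $t$ and letting $t\to0$ gives $\xi\le1-y$. Hence the upper limit on the left of \eqref{eq:gauss} is at most $1$.

It is conjectured in \cite[Section 2.2]{HMS} that (U) holds as soon as $P_{0,u}>0$ and $u\ge0$ where the variance vanishes. Condition (U) asks for continuous $u_n$, increasing to $u$ where the variance is positive, with $\pr(u_n\le X\le u)>0$. In this example $X\le u$ forces $X_1\le1<u(1)$, so the conjecture is false.
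\end{remark}

\section{Applications}\label{sec:appl}

In the first two subsections $Y^\eps$ solves \eqref{eq:sde}, $E$ is the space of continuous paths $[0,1]\to\R^m$ vanishing at zero, $\BB=C([0,1];\R^d)$, and $z=\Phi(h)$ solves
\begin{equation}\label{eq:ode}
dz_t=b(z_t)\,dt+\sigma(z_t)\,dh_t,\qquad z_0=x_0.
\end{equation}
The probability \eqref{eq:Peps} corresponds to $\T=[0,1]$, $G(z)(t)=g(t,z_t)$ and $U(z)(t)=u(t,z_t)$. This choice defines $V$, $\cM$ and $\gamma_h$ as in Subsection~\ref{sec:asymp}. With $\nabla$ denoting the gradient in $x$, our assumption on the boundary reads as follows.
\begin{itemize}
\item[(B)] $g\in C^2([0,1]\times\R^d)$, $u\in C([0,1]\times\R^d)$, $g(0,x_0)<0$ and $V<\infty$. Moreover, $\sigma(z_t)^\top\nabla g(t,z_t)\ne0$ whenever $z\in\Phi(\cM)$ and $g(t,z_t)=0$.
\end{itemize}
The last requirement holds, in particular, if $\sigma^\top\nabla g\ne0$ on $\set{g=0}$.

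\subsection{Diffusions}

Let $X=W$ be a standard Wiener process, with \eqref{eq:sde} understood in the It\^o sense.

\begin{theorem}\label{thm:diff}
Let $b$ and $\sigma$ be Lipschitz.

\noindent 1. For every $r>0$ there is $C$ such that \eqref{eq:FWup} and \eqref{eq:FWlow} hold for all Borel $A\subset\BB$ and all $\eps,\delta>0$ with $C\eps^2\le\delta\le\eps$. In particular, {\rm(L)} holds.

\noindent 2. For every $L>0$ we have $\sup_{F\in\BL(L)}|\Delta_\eps(F)|=O(\eps^{4/3})$ as $\eps\to0$.

\noindent 3. If, in addition, $b,\sigma\in C^1$ and {\rm(B)} holds, then \eqref{eq:twoterm} holds.
\end{theorem}

The proof rests on the following property of the It\^o map.

\begin{lemma}\label{lem:ito}
Let $b$ and $\sigma$ be Lipschitz and $r>0$. There is $C$ such that for every $\eps\in(0,1]$, on an event of probability at least $1-e^{-r/\eps^2}$,
$$
\norm{Y^\eps-\Phi(h)}\wedge1\le C\bigl(\norm{\eps W-h}+\eps^2\bigr)\quad\text{for all }h\in\HH\text{ with }\hn{h}^2\le2r.
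$$
\end{lemma}

\begin{proof}
The paths $\Phi(h)$ in question stay in a ball of some radius $\rho$ about the origin. Composing $b$ and $\sigma$ with the projection onto the ball of radius $\rho+2$ does not change $\norm{Y^\eps-\Phi(h)}\wedge1$. So we may assume that $b$, $\sigma$ and their Lipschitz constants are bounded by some $\ell$. Write $Y=Y^\eps$, run the equation on $[0,\infty)$, and define
$$
\tau_0=0,\qquad\tau_{k+1}=\inf\set{t>\tau_k:|Y_t-Y_{\tau_k}|=\eps^2},\qquad\bar\sigma_t=\sigma(Y_{\tau_k})\text{ for }t\in[\tau_k,\tau_{k+1}).
$$

We first bound the variation of $\bar\sigma$. Fix $a>0$ with $2d\,e^{-a/\sqrt d}\le e^{-1}$, and put $\lambda=a\ell+a^2\ell^2/2$. For each of the $2d$ signed coordinate vectors $v$, It\^o's formula shows that
$$
\exp\bigl\{\eps^{-2}\bigl(a\,v\cdot(Y_t-Y_{\tau_k})-\lambda(t-\tau_k)\bigr)\bigr\},\qquad t\ge\tau_k,
$$
is a supermartingale. If $\tau_{k+1}<\infty$, one of these vectors satisfies $v\cdot(Y_{\tau_{k+1}}-Y_{\tau_k})\ge\eps^2/\sqrt d$. By optional stopping, on $\set{\tau_k<\infty}$,
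$$
\E\bigl[e^{-\lambda(\tau_{k+1}-\tau_k)/\eps^2}\mid\mathcal F_{\tau_k}\bigr]\le2d\,e^{-a/\sqrt d}\le e^{-1}.
$$
Hence $\pr(\tau_n\le1)\le e^{\lambda/\eps^2-n}$, which is at most $\frac12e^{-r/\eps^2}$ for $n=\lceil(\lambda+r+1)/\eps^2\rceil$. On $\set{\tau_n>1}$ the total variation of $\bar\sigma$ on $[0,1]$ is at most $n\ell\eps^2\le C$.

Next, each coordinate of the martingale $M_t=\eps\int_0^t(\sigma(Y_s)-\bar\sigma_s)\,dW_s$ has quadratic variation at most $\ell^2\eps^6$ on $[0,1]$. By the exponential martingale inequality,
$$
\pr(\norm{M}>C\eps^2)\le2d\exp\{-C^2/(2d\ell^2\eps^2)\}\le\tfrac12e^{-r/\eps^2}
$$
if $C$ is large enough.

Consider the event $\set{\tau_n>1,\ \norm{M}\le C\eps^2}$, which does not depend on $h$. For $z=\Phi(h)$,
$$
Y_t-z_t=\int_0^t\bigl(b(Y_s)-b(z_s)\bigr)ds+\int_0^t\bigl(\bar\sigma_s-\sigma(z_s)\bigr)h'_s\,ds+\int_0^t\bar\sigma_s\,d(\eps W-h)_s+M_t.
$$
The third integral is a finite sum, so this identity holds for all $h$ outside a single null set. Summation by parts bounds that sum by $C\norm{\eps W-h}$. Also $|\bar\sigma_s-\sigma(z_s)|\le\ell(|Y_s-z_s|+\eps^2)$ and $\int_0^1|h'_s|\,ds\le\sqrt{2r}$. Gronwall's inequality completes the proof.
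\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
1. Let $C_1\ge1$ and $\Omega'$ be the constant and the event of Lemma~\ref{lem:ito} for $r+1$. Put $K=\set{x\in E:\norm{x}\le\delta/(2C_1\eps)}$. If $2C_1\eps^2\le\delta\le\eps$, then $\delta<1$ and \eqref{eq:close} holds. The small ball estimate for $W$ (see \cite{LS}) gives $p_K\ge\exp\{-C_2\eps^2/\delta^2\}$.

If $C\eps^2\le\delta\le\eps$ with $C$ large, then $\eps\le1/C$ and $C_2\eps^2/\delta^2\le1/(2\eps^2)$. Consequently,
$$
\pr(\Omega\setminus\Omega')\le e^{-(r+1)/\eps^2}\le\tfrac12p_Ke^{-r/\eps^2}.
$$
Theorem~\ref{thm:bounds} now gives \eqref{eq:FWup} and \eqref{eq:FWlow} up to factors of $2$. These are absorbed in $C$, since $\eps/\delta\ge1$. The choice $\delta=(\eta\wedge1)\eps$ gives (L).

2. Take $\delta=\eps^{4/3}$, so that $\eps^4/\delta^2=\delta$, and $r=2L+1$. Note that $|m_F|\le L$. Choose $h$ attaining $m_F$ up to $\delta$; then $\frac12\hn{h}^2<r$. Applying \eqref{eq:FWlow} to $A=\set{\Phi(h)}$, we get $\Delta_\eps(F)\ge-C\delta$.

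For the other direction, partition $\BB$ into the $O(1/\delta)$ non-empty sets of the form $B_j=\set{j\delta\le F<(j+1)\delta}$. By the definition of $m_F$ and the choice of $r$,
$$
j\delta+I(B_j^\delta)\wedge r\ge m_F-(L+1)\delta.
$$
Multiplying \eqref{eq:FWup} for $B_j$ by $e^{-j\delta/\eps^2}$ and summing, we get $\Delta_\eps(F)\le C\delta+\eps^2\log(C/\delta)=O(\delta)$.

3. It is standard that $\Phi$ is weak-to-norm sequentially continuous, and that it is continuously differentiable for $C^1$ coefficients. So (S) holds. Condition (N) is verified in Lemma~\ref{lem:N}, and Theorem~\ref{thm:asymp} applies.
\end{proof}

\begin{remark}
The order $\eps^2/\delta^2$ is optimal already for $Y^\eps=\eps W$ in dimension one. Let $\delta/\eps\to0$ and $\delta/\eps^2\to\infty$. For \eqref{eq:FWlow}, take $A=\set{0}$ and recall that $\log\pr(\norm{\eps W}\le\delta)\sim-\pi^2\eps^2/(8\delta^2)$. For \eqref{eq:FWup}, let $n=\lfloor\eps^2/(64\delta^2)\rfloor$ and
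$$
e_n(z)=\Bigl(n\sum_{i=1}^n(z_{i/n}-z_{(i-1)/n})^2\Bigr)^{1/2},\qquad A=\set{z:e_n(z)\ge\eps\sqrt n/2}.
$$
Then $\pr(\eps W\in A)\to1$. On the other hand, every $h\in\HH\cap A^\delta$ satisfies $\hn{h}\ge e_n(h)\ge\eps\sqrt n/2-2\delta n\ge\eps\sqrt n/4$, so $I(A^\delta)/\eps^2\ge n/32$. The optimality of the exponent $4/3$ is the case $H=1/2$ of Remark~\ref{rem:sharp}.
\end{remark}

\subsection{Equations driven by fractional Brownian motion}

Let $X=B^H$ have independent fractional Brownian coordinates with $H\in(1/4,1)$. Let $b,\sigma\in C_b^\infty$, that is, smooth and bounded together with all derivatives. Fix
$$
p\in(1/H,4),\quad q\in(1,2)\quad\text{with}\quad 1/(H+1/2)<q\le p,\quad1/p+1/q>1,
$$
taking $p<2$ if $H>1/2$. We write $|x|_q$ for the $q$-variation norm, $|x|_1$ for the total variation, and $x^{(n)}$ for the $n$th dyadic piecewise linear interpolation of $x$.

Let $E_0$ be the Borel set of those $x\in E$ for which the canonical lifts of $x^{(n)}$ converge as $p$-rough paths. Let $\rn{x}$ be the homogeneous $p$-variation norm of the limit. For real $\lambda$ we have $\lambda E_0\subset E_0$ and $\rn{\lambda x}=|\lambda|\,\rn{x}$. We use the following known facts.
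\begin{itemize}
\item[(R1)] $\pr(X\in E_0)=1$, the variable $\rn{X}$ has a Gaussian tail, and $\pr(\rn{X}\le\eta)>0$ for every $\eta>0$; see \cite{CQ} and \cite[Chapter 15]{FV}. Moreover, $-\log\pr(\norm{X}\le\eta)\asymp\eta^{-1/H}$ as $\eta\to0$; see \cite{LS}.
\item[(R2)] $\HH$ contains all smooth paths vanishing near zero, and $|k|_{q_0}\le C\hn{k}$ for some $q_0\in[1,q)$; see \cite{FV06}. By interpolation, $|k^{(n)}-k|_q\to0$ for $k\in\HH$, and for every $\kappa>0$
\begin{equation}\label{eq:interp}
|k|_q^2\le\kappa\hn{k}^2+C_\kappa\norm{k}^2,\qquad k\in\HH.
\end{equation}
\item[(R3)] A geometric $p$-rough path and a continuous path of finite $q$-variation have a canonical joint lift. It depends continuously on both, and its norm is at most a constant times the sum of their norms; see \cite[Section 9.4]{FV}.
\item[(R4)] For $C_b^\infty$ vector fields, the solution of a rough differential equation is continuous in the driver and smooth in the initial point. Its first two derivatives in the initial point, and the inverse of the first, are bounded in terms of the norm of the driver; see \cite[Chapters 10 and 11]{FV}.
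\end{itemize}
Let $\Psi(x)$ be the uniform limit of the solutions of \eqref{eq:ode} driven by $x^{(n)}$ if this limit exists, and let $\Psi(x)=0$ otherwise. By (R2)--(R4) the limit exists on $E_0+\HH$. The solution of \eqref{eq:sde} is $Y^\eps=\Psi(\eps X)$, and $\Phi=\Psi|_\HH$ is the Young solution of \eqref{eq:ode}.

\begin{theorem}\label{thm:fbm}
Let $H\in(1/4,1)$ and $b,\sigma\in C_b^\infty$.

\noindent 1. The family $(Y^\eps)$ satisfies {\rm(L)}.

\noindent 2. For every $L>0$ we have $\sup_{F\in\BL(L)}|\Delta_\eps(F)|=O\bigl(\eps^{(1+2H)/(1+H)}\bigr)$ as $\eps\to0$.

\noindent 3. If {\rm(B)} holds, then \eqref{eq:twoterm} holds.
\end{theorem}

We need two lemmas. The first is a Taylor estimate.

\begin{lemma}\label{lem:taylor}
For every $R>0$ there is $C$ with the following property. Let $x\in E_0$ and $h,k\in\HH$ satisfy $\rn{x},\hn{h},\hn{k}\le R$, and put $\rho=\rn{x}+|k|_q$. Then
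\begin{equation}\label{eq:lip}
\norm{\Psi(x+k+h)-\Phi(h)}\le C\rho.
\end{equation}
If $|h|_1<\infty$, then also
\begin{equation}\label{eq:taylor}
\norm{\Psi(x+k+h)-\Phi(h)}\le C\bigl(\rho^2+\norm{x+k}\,(1+|h|_1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Piecewise linear interpolation does not increase $\norm{\cdot}$ or $|\cdot|_1$. By (R2)--(R4), it is therefore enough to treat piecewise linear $x,k,h$ with $\rho>0$, with constants depending only on bounds for $\rho$ and $|h|_q$.

For $\lambda\in[0,\rho]$, let $z^\lambda$ solve \eqref{eq:ode} with the driver $h+\lambda(x+k)/\rho$. The pair $(z^\lambda,\lambda)$ solves an equation driven by the path $((x+k)/\rho,h,t)$, in which $\lambda$ enters only through the initial point. The rough path norm of this driver is bounded by (R3), and the vector fields may be cut off for large $|\lambda|$. By (R4), $\norm{\partial_\lambda z^\lambda}$ and $\norm{\partial^2_\lambda z^\lambda}$ are bounded. This proves \eqref{eq:lip}.

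Let $J_t$ be the derivative of $z^0_t$ with respect to $x_0$. Then
$$
\rho\,\partial_\lambda z^\lambda_t\big|_{\lambda=0}=J_t\int_0^tJ_s^{-1}\sigma(z_s^0)\,d(x+k)_s .
$$
Both $J$ and $J^{-1}$ are bounded by (R4). The differential equations for $z^0$ and $J^{-1}$ then give $|J^{-1}\sigma(z^0)|_1\le C(1+|h|_1)$. Integration by parts and Taylor's formula in $\lambda$ yield \eqref{eq:taylor}.
\end{proof}

The second lemma moves a control by about $\delta$ in the uniform norm to one of finite variation. The variation is controlled by the energy saved.

\begin{lemma}\label{lem:split}
For all $h\in\HH$ and $\delta>0$ there are $\hat h,k\in\HH$ and $N\ge0$ such that $h=\hat h+k$, $\norm{k}\le\sqrt m\,\delta$, and
\begin{equation}\label{eq:split}
\tfrac12\hn{h}^2=\tfrac12\hn{\hat h}^2+\delta N+\tfrac12\hn{k}^2,\qquad|\hat h|_1\le\kappa N+C_\kappa\hn{h}\quad\text{for all }\kappa>0.
\end{equation}
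Here $C_\kappa$ does not depend on $h$ or $\delta$.
\end{lemma}

\begin{proof}
Working coordinatewise, we may assume that $m=1$. Apply Lemma~\ref{lem:dual} to the process $(t,\pm)\mapsto\pm X_t$ on two copies of $[0,1]$, with $w(t,\pm)=\pm h_t-\delta$. We obtain measures $\gamma_\pm\in M^+([0,1])$ such that, for $\gamma=\gamma_+-\gamma_-$, $\hat h=\cR\gamma$ and $k=h-\hat h$, we have $\norm{k}\le\delta$ and $k=\pm\delta$ $\gamma_\pm$-a.e. So $\hp{k,\hat h}=\sprod{k,\gamma}=\delta N$, where $N$ is the total variation of $\gamma$. This gives the identity in \eqref{eq:split}.

The derivative of $\cR\delta_t$ is the function $s\mapsto H\bigl(s^{2H-1}-\operatorname{sign}(s-t)|s-t|^{2H-1}\bigr)$. As an element of $L^1[0,1]$, it depends continuously on $t$. Hence the functions $\cR\nu$, with $\nu$ of total variation $1$, form a relatively compact subset of $W^{1,1}[0,1]$. For these $\nu$,
$$
|\cR\nu|_1\le\kappa+C_\kappa\norm{\cR\nu}.
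$$
Indeed, otherwise some sequence $\cR\nu_n$ would converge in $W^{1,1}$, tend to zero uniformly, and have variation at least $\kappa$. The inequality in \eqref{eq:split} follows by homogeneity, because $\norm{\hat h}\le\hn{\hat h}\le\hn{h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
1. Given $r,\eta>0$, let $C$ be the constant of Lemma~\ref{lem:taylor} for $R=\sqrt{2r}$, and put $K=\set{x\in E_0:\rn{x}\le\eta/C}$. Then $p_K>0$ by (R1). For small $\eps$, the bound \eqref{eq:lip} with $k=0$ gives \eqref{eq:close} with $\delta=\eta\eps$ and $\Omega'=\Omega$. Now apply Theorem~\ref{thm:bounds}.

2. Let $\eps$ be small and $\delta=\eps^{(1+2H)/(1+H)}$, so that $(\delta/\eps)^{-1/H}=\delta/\eps^2$. Put
$$
K=\set{x\in E_0:\ \norm{\eps x}\le\delta,\ \rn{\eps x}^2\le C_1\delta}.
$$
By (R1), $p_K\ge e^{-C_0\delta/\eps^2}-Ce^{-cC_1\delta/\eps^2}$ with some $C_0,c>0$. We fix $C_1$ so large that $p_K\ge e^{-2C_0\delta/\eps^2}$.

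Let $F\in\BL(L)$ and $\mathcal J(h)=F(\Phi(h))+\frac12\hn{h}^2$. Take $h$ with $\hn{h}^2\le4L+2$, and decompose it by Lemma~\ref{lem:split}. For $x\in K$, we apply \eqref{eq:taylor} to $\eps x$, $k$ and $\hat h$, and then use \eqref{eq:interp} and \eqref{eq:split}:
$$
\norm{\Psi(h+\eps x)-\Phi(\hat h)}\le C\bigl(\delta+|k|_q^2+\delta|\hat h|_1\bigr)\le C\kappa\bigl(\hn{k}^2+\delta N\bigr)+C'_\kappa\delta.
$$
The constant $C$ does not depend on $\kappa$. Fix $\kappa$ with $LC\kappa\le1/2$. The identity in \eqref{eq:split} then gives
\begin{equation}\label{eq:key}
F\bigl(\Psi(h+\eps x)\bigr)+\tfrac12\hn{h}^2\ge\mathcal J(\hat h)+\tfrac12\delta N-C_2\delta,\qquad x\in K.
\end{equation}

In particular, the left-hand side of \eqref{eq:key} is at least $m_F-C_2\delta$. This remains true when $\hn{h}^2>4L+2$, since $|F|\le L$ and $m_F\le L$. Thus, for every compact symmetric $K'\subset K$,
$$
-F(Y^\eps)\le-m_F+C_2\delta+\tfrac12\eps^2d(X,K')^2 .
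$$
Part 2 of Lemma~\ref{lem:santalo} and inner regularity give $\Delta_\eps(F)\le C_2\delta-\eps^2\log p_K\le C\delta$.

For the other direction, choose $h$ with $\mathcal J(h)\le m_F+\delta$; then $\hn{h}^2\le4L+2$. Inequality \eqref{eq:key} with $x=0$ shows that $\mathcal J(\hat h)\le m_F+C\delta$ and $N\le C$. Hence $|\hat h|_1\le C$. By \eqref{eq:taylor} with $k=0$, we have $\norm{Y^\eps-\Phi(\hat h)}\le C\delta$ on the event $\{X-\hat h/\eps\in K\}$. Part 1 of Lemma~\ref{lem:santalo} gives
$$
\E\,e^{-F(Y^\eps)/\eps^2}\ge p_K\exp\{-(\mathcal J(\hat h)+C\delta)/\eps^2\},
$$
that is, $\Delta_\eps(F)\ge-C\delta$.

3. A weakly convergent sequence in $\HH$ is bounded and converges uniformly, so it converges in $q$-variation by \eqref{eq:interp}. The Young solution map is continuously differentiable in $q$-variation \cite{LL}. Hence (S) holds, and we conclude by Lemma~\ref{lem:N} and Theorem~\ref{thm:asymp}.
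\end{proof}

\begin{remark}\label{rem:sharp}
The exponent in part 2 is optimal. Take $Y^\eps=\eps B^H$ and $F(z)=\norm{z}\wedge1$, so that $m_F=0$. With $\delta$ as in the proof, (R1) gives
$$
\E\,e^{-F(Y^\eps)/\eps^2}\le\pr(\norm{\eps B^H}\le\delta)+e^{-\delta/\eps^2}\le2e^{-c\delta/\eps^2}.
$$
Hence $\Delta_\eps(F)\le-c\delta/2$ for small $\eps$.
\end{remark}

\subsection{Additive Wiener field}

Let $X(s,t)=W_1(s)+W_2(t)$ on $\T=[0,1]^2$, where $W_1,W_2$ are independent Wiener processes. Non-crossing probabilities of such fields were studied in \cite{HM}. The covariance operator sees only the marginals of a measure, so (D) fails and \eqref{eq:HMS} is not available.

Let $f(s,t)=f_1(s)+f_2(t)$, where $f_i$ belongs to the Cameron--Martin space of $W_i$ and $f_i(t)\le Ct$. The least non-decreasing concave majorant of $f_i$ has the form $\tilde f_i(t)=\int(t\wedge s)\,\gamma_i(ds)$, with a finite non-negative measure $\gamma_i$ on $(0,1]$. Let $\Pi$ be the set of $\gamma\in M^+(\T)$ whose two marginals agree on $(0,1]$ with $\gamma_1$ and $\gamma_2$. These are the transport plans from $\gamma_1$ to $\gamma_2$ which may use the point $0$ as a reservoir.

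\begin{theorem}
Let $u$ be bounded and lower semicontinuous with $u(0,0)>0$. Then, as $y\to+\infty$,
$$
\log P_{yf,u}=-\frac{y^2}2\Bigl(\norm{\tilde f_1'}_{L^2[0,1]}^2+\norm{\tilde f_2'}^2_{L^2[0,1]}\Bigr)+y\min_{\gamma\in\Pi}\int_\T u\,d\gamma+o(y).
$$
\end{theorem}

\begin{proof}
The space $\HH$ consists of the functions $h_1(s)+h_2(t)$ with $h_i(0)=0$, and the squared norm is $\norm{h_1'}_{L^2}^2+\norm{h_2'}_{L^2}^2$. Restricting to the axes, we see that such a function majorizes $f$ if and only if $h_1\ge f_1$ and $h_2\ge f_2$. By the one-parameter result \cite[Lemma A.1]{HMS}, we have $\tilde f(s,t)=\tilde f_1(s)+\tilde f_2(t)$ and $\sprod{\tilde f_i-f_i,\gamma_i}=0$. Since
$$
\cR\gamma(s,t)=\int_\T(s\wedge s'+t\wedge t')\,\gamma(ds',dt'),
$$
it follows that $\Gamma=\Pi$. This set contains $\gamma_1\otimes\delta_0+\delta_0\otimes\gamma_2$. Finally, $-C(s+t)<u(s,t)$ on $\T$ for large $C$. So the open set $\set{x<u}$ meets $\HH$ and has positive probability, and Theorem~\ref{thm:gauss} applies.
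\end{proof}

Suppose that $\gamma_1,\gamma_2$ are probability measures and $u(s,t)\le u(s,0)+u(0,t)$. Then the masses sent to and taken from the reservoir are equal, and they can be matched directly at no extra cost. In this case the second coefficient is the usual Monge--Kantorovich cost. For $u(s,t)=1+(s-t)^2$, it equals one plus the squared quadratic Wasserstein distance between $\gamma_1$ and $\gamma_2$.

\appendix
\section{Auxiliary statements}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:santalo}]
1. Let $\xi_h$ be the measurable linear functional of $X$ associated with $h$. By the Cameron--Martin theorem and symmetry,
$$
\pr(X-h\in K)=e^{-\hn{h}^2/2}\,\E\bigl[\cosh\xi_h;\,X\in K\bigr]\ge e^{-\hn{h}^2/2}\,\pr(X\in K).
$$

2. We use the functional Blaschke--Santal\'o inequality of Ball \cite{Ba}; see also \cite{AKM}. It states that if $\psi\colon\R^n\to(-\infty,+\infty]$ is even and measurable with $0<\int e^{-\psi}<\infty$, and $\psi^*(y)=\sup_x(x\cdot y-\psi(x))$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^n$.

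Let $K_n\subset\R^n$ be compact and symmetric, of positive measure. Put $\psi(x)=|x|^2/2$ on $K_n$ and $\psi=+\infty$ elsewhere. Then $\psi^*(y)=|y|^2/2-\dist(y,K_n)^2/2$. So a standard normal vector $\xi$ satisfies
\begin{equation}\label{eq:findim}
\pr(\xi\in K_n)\;\E\exp\{\tfrac12\dist(\xi,K_n)^2\}\le1.
\end{equation}

Replacing $E$ by the closure of $\HH$, and $K$ by its intersection with this closure, we may assume that $X$ has full support. The Gram--Schmidt procedure gives a finite or infinite sequence $\ell_1,\ell_2,\ldots\in E^*$ which separates points and for which the $\ell_i(X)$ are independent and standard normal. Let $\pi_n=(\ell_1,\dots,\ell_n)$ and $d_n(x)=\dist(\pi_nx,\pi_nK)$. The sequence $d_n$ is non-decreasing, and $\E\exp\{\frac12d_n(X)^2\}\le1/\pr(X\in K)$ by \eqref{eq:findim}. By monotone convergence, it remains to show that $d_n(x)\to d(x,K)$.

The vectors $e_i=\E[\ell_i(X)X]$ are orthonormal in $\HH$, and $\ell_i(h)=\hp{h,e_i}$. Bessel's inequality gives $d_n(x)\le d(x,K)$. Conversely, suppose that $\rho=\lim d_n(x)<\infty$. Choose $k_n\in K$ with $|\pi_n(x-k_n)|\le\rho$, and let $k\in K$ be a limit point of $(k_n)$. Then $\sum_i\ell_i(x-k)^2\le\rho^2$. Since the $\ell_i$ separate points, $x-k=\sum_i\ell_i(x-k)e_i$, and hence $d(x,K)\le\rho$.
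\end{proof}

\begin{lemma}\label{lem:dual}
Let $X$ be a continuous centered Gaussian process on a compact metric space $\T$. Let $w\colon\T\to\R$ be upper semicontinuous, with $w\le h-c$ for some $h\in\HH$ and $c>0$. Then there is $\gamma\in M^+(\T)$ such that $\cR\gamma\ge w$ on $\T$, with equality $\gamma$-a.e.
\end{lemma}

\begin{proof}
The functional $\gamma\mapsto\sprod{w,\gamma}-\frac12\hn{\cR\gamma}^2$ on $M^+(\T)$ is weakly upper semicontinuous, vanishes at zero, and is at most $\frac12\hn{h}^2-c\gamma(\T)$. So it attains a finite maximum at some $\gamma$. Differentiating in the direction $\delta_t$ gives $w(t)\le\cR\gamma(t)$. Differentiating in the directions $\pm\gamma$ gives $\sprod{w-\cR\gamma,\gamma}=0$.
\end{proof}

\begin{lemma}\label{lem:N}
In the setting of part 3 of Theorem~\ref{thm:diff} or of Theorem~\ref{thm:fbm}, condition {\rm(B)} implies {\rm(N)}.
\end{lemma}

\begin{proof}
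Let $h\in\cM$ with $\T_h\ne\varnothing$, let $z=\Phi(h)$, and let $J_t$ be the derivative of $z_t$ with respect to $x_0$. Put
$$
a_t=J_t^\top\nabla g(t,z_t),\qquad D_t=\bigl(J_t^{-1}\sigma(z_t)\bigr)^\top.
$$
Then $S'(h)v(t)=a_t^\top\int_0^tD_s^\top dv_s$. The functions $a$ and $D$ are continuous and have finite $q$-variation, with $q=1$ in the diffusion case. By (B), $0\notin\T_h$, and $|D_ta_t|=|\sigma(z_t)^\top\nabla g(t,z_t)|\ge c>0$ on $\T_h$.

Let $\nu$ be a signed measure on $\T_h$ which annihilates the range of $S'(h)$, and put $Q_s=\int_{[s,1]}a_t\,\nu(dt)$. By Fubini's theorem, $\int_0^1(D_sQ_s)^\top v'_s\,ds=0$ for all smooth $v$ vanishing near zero. Hence $D_sQ_s=0$ for almost every $s$, and by left continuity for all $s\in(0,1]$. Considering the jumps and the value at $s=1$, we get $D_sa_s\,\nu(\set{s})=0$ for every $s$. So $\nu$ has no atoms, $Q$ is continuous, and $Q_1=0$.

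The product rule for Young integrals now gives $D_sa_s\,\nu(ds)=(dD_s)Q_s$. The function $n_s=D_sa_s/\max(|D_sa_s|,c)^2$ has finite $q$-variation, and $n_s^\top D_sa_s=1$ on $\T_h$. Therefore
$$
\nu(ds)=n_s^\top(dD_s)Q_s,\qquad dQ_s=-a_sn_s^\top(dD_s)Q_s.
$$
The second relation is a linear Young equation, as $q<2$, with terminal value $Q_1=0$. Its only solution is $Q=0$. The first relation then gives $\nu=0$.
\end{proof}

\end{document}
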